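\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\Cex}{C^{ex}}
\newcommand{\low}{\mathrm{low}}

\begin{document}

\title{The Exact-Repair Capacity of Heterogeneous\\ Distributed Storage Systems Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider distributed storage systems in which each of the $n$ nodes has its own storage capacity and its own repair bandwidth as a helper. We prove that no algorithm can decide, given $n$, these $2n$ integers and an integer $M$, whether the capacity under \emph{exact} repair is at least $M$. This holds already for $k=d=n-1$, where the capacity of a homogeneous system has a closed form and is achieved by single parity checks. The proof encodes a matroid in the node parameters and uses Yashfe's theorem that almost entropic matroids cannot be recognized. It also gives a system in which linear codes over all finite fields are bounded away from capacity. In contrast, we show that the capacity under \emph{functional} repair can be computed with $O(n^4)$ arithmetic operations for all $(n,k,d)$. For bandwidths that depend only on the helper, this answers a question of Ernvall, El Rouayheb, Hollanti and Poor.
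\end{abstract}

\section{Introduction}

A distributed storage system (DSS) spreads a file over $n$ nodes so that any $k$ of them can recover it and any $d$ of them can rebuild a failed node. Dimakis \emph{et al.} \cite{DGWWR} found the capacity of such a system under functional repair, where the new node may store different data from the old one. Under exact repair the capacity can be smaller \cite{Tian433}, and it has taken much longer to determine. For \emph{homogeneous} systems, whose nodes all have the same resources, there are now explicit answers. Tian found the capacity for $k=d$ \cite{Tian26} and the capacity of linear codes for all $(n,k,d)$ \cite{TianLin}.

Ernvall, El Rouayheb, Hollanti and Poor \cite{EEHP} studied \emph{heterogeneous} systems, such as peer-to-peer clouds, whose nodes have unequal resources. For the case in which node $i$ stores $\alpha_i$ and sends $\beta_i$ whenever it helps, they expressed the functional-repair capacity as a minimum over exponentially many failure sequences. They asked whether it can be computed efficiently, and they left open whether their characterization has a counterpart for exact repair. We settle both questions in this model.

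\paragraph*{Contributions}
Our main result is that no effective characterization exists for exact repair. Even for $k=d=n-1$, it is undecidable whether the capacity reaches a given integer, when $n$ is part of the input. The model has no topology in which a hard problem could be written down directly: every node helps every other node, and it offers all of them the same bandwidth. We show that two numbers per node are nevertheless enough to encode any matroid. The same construction gives a system whose capacity cannot be approached by linear codes.

The main tool associates with every code, linear or not, and every choice of node weights, a measure that behaves like a collection of single parity checks. It yields a weighted outer bound on the capacity. More importantly, it lets us recover the structure of the codes that meet the bound.

For functional repair the answer is positive. We give a dynamic program that evaluates the expression of \cite{EEHP} with $O(n^4)$ arithmetic operations.

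\paragraph*{Related work}
For homogeneous systems with $k=d=n-1$, the layered codes of \cite{Layered} were shown to be optimal among linear codes in \cite{PK,Duursma} and among all codes in \cite{Tian26}. The proof in \cite{Tian26} combines Duursma's ordered repair bound \cite{Duursma} with conditional copies in the sense of Zhang and Yeung \cite{ZY}. Our Lemma~\ref{lem:moment} is built on that argument; the weights and the extraction of a measure are what we add. For layered codes, the resulting bound is a hypermetric inequality \cite{DL}. Cut-based results for other heterogeneous models can be found in \cite{BG,SCYM}.

For networks of arbitrary topology, it is known that linear codes are insufficient \cite{DFZ}, that capacity regions encode the entropy region \cite{CG}, and that solvability is undecidable \cite{Li}. Those reductions place the hard instance in the graph. A graph is also available in storage models where each link has its own bandwidth, as in \cite{Maz}, but it is not available here. Our source of undecidability is a theorem of Yashfe \cite{Yashfe}, which builds on work of K\"uhne and Yashfe \cite{KY}.

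\paragraph*{Organization}
Section~\ref{sec:model} gives the model and Section~\ref{sec:results} states the results. Section~\ref{sec:bound} proves the outer bound. Section~\ref{sec:reduction} contains the reduction from matroids, and Section~\ref{sec:conclusion} lists open problems. The Appendix contains the algorithm for functional repair and the proofs of four auxiliary lemmas.

\section{Model}\label{sec:model}

The nodes are indexed by $[n]=\{1,\dots,n\}$. Node $i$ has storage capacity $\alpha_i$, and it sends at most $\beta_i$ to any new node that it helps. We write $\beta(U)=\sum_{i\in U}\beta_i$, and similarly for other quantities. The complement $[n]\setminus U$ is denoted by $-U$, and we often drop the braces around singletons.

For $k\le d\le n-1$, the capacity under functional repair is \cite{EEHP}
\begin{equation}\label{eq:fun}
C^{fun}=\min_{f_1,\dots,f_k\text{ distinct}}\ \sum_{i=1}^k\min\Big(\alpha_{f_i},\ \min_{\substack{|S|=d+1-i\\ f_1,\dots,f_i\notin S}}\beta(S)\Big).
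\end{equation}

For exact repair we always take $k=d=n-1$. A \emph{code} of scale $\lambda>0$ is a finite set $\mathcal C$ of tuples $W=(W_1,\dots,W_n)$, together with repair messages $S_{ij}$, $i\ne j$. The message $S_{ij}$ is a function of $W_i$, and $W_j$ is a function of $(S_{ij})_{i\neq j}$. The content $W_i$ takes at most $2^{\lambda\alpha_i}$ values and $S_{ij}$ takes at most $2^{\lambda\beta_i}$ values. The file is a uniformly random element of $\mathcal C$. Any $n-1$ nodes recover it, since they can repair the remaining node.

The capacity $\Cex$ is the supremum of the rates $\lambda^{-1}\log_2|\mathcal C|$. We write $C^{lin}$ for the supremum over codes in which $\mathcal C$ and the messages are linear over some finite field. Multiplying all $\alpha_i$ and $\beta_i$ by a constant multiplies both quantities by that constant.

A \emph{layer} of mass $x$ on a set $T$ of nodes is a single parity check \cite{Layered}. Each node of $T$ stores $x$ units, these contents sum to zero, and each node of $T$ sends its $x$ units to repair any other node of $T$. In a family of layers, the \emph{load} of a pair of nodes is the total mass of the layers that contain both. Suppose that the total mass is $R$, that node $j$ lies in layers of mass $\alpha_j$, and that each pair $\{i,j\}$ has load at most $\min(\beta_i,\beta_j)$. Then the family achieves the rate $\alpha([n])-R$.

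A \emph{profile} $H$ is the joint entropy function of the variables $W_i,S_{ij}$ of a code divided by $\lambda$, or a limit of such functions. Profiles obey the usual information inequalities, and by compactness some profile has $H(W)=\Cex$. For a profile we define
\[
\rho(U)=\alpha(U)-H(W_U\mid W_{-U}).
\]
For a family of layers, this is the mass of the layers that meet $U$. We write $\rho(A\mid B)=\rho(A\cup B)-\rho(B)$ and $I_\rho(A;A'\mid B)=\rho(A\mid B)-\rho(A\mid A'\cup B)$. For $j\notin U$ we have $\rho(j\mid U)=\alpha_j-H(W_j\mid W_{-(U\cup j)})$. Hence $\rho$ is a polymatroid, \emph{i.e.}, it is monotone and submodular with $\rho(\emptyset)=0$. The repair property gives $\rho(j)=\alpha_j$ and
\begin{equation}\label{eq:link}
I_\rho(U;j)=H(W_j\mid W_{-(U\cup j)})\le\beta(U).
\end{equation}

A set function $h$ on a finite set $E$ is \emph{almost entropic} if it is a limit of joint entropy functions of finite random variables. A matroid is almost entropic if its rank function is. We use the following two results.
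\begin{itemize}
\item[(F1)] No algorithm decides whether a given matroid is almost entropic \cite{Yashfe}.
\item[(F2)] The almost entropic functions form a convex cone, and they are closed under conditioning. If $h$ is almost entropic, then so is its \emph{tight part} $A\mapsto h(A)-\sum_{g\in A}\big(h(E)-h(E\setminus g)\big)$ \cite[Lemma~1 and Th.~1]{MC}.
\end{itemize}

\section{Main Results}\label{sec:results}

\begin{theorem}\label{th:main}
No algorithm decides, given $n$ and positive integers $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_n,M$, whether the heterogeneous DSS with these parameters and $k=d=n-1$ has $\Cex\ge M$.
\end{theorem}

In particular, $\Cex$ is not given by any finite minimization like \eqref{eq:fun}, or by any rational linear program that can be generated from the parameters, however large. Th.~\ref{th:main} follows from (F1) and the next result. Recall that a coloop of a matroid is an element that belongs to every basis.

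\begin{theorem}\label{th:reduction}
From a nonempty matroid without coloops one can compute a heterogeneous DSS with $k=d=n-1$ and positive integer parameters, and a positive integer $M$, such that $\Cex\le M$, with equality if and only if the matroid is almost entropic.
\end{theorem}

Binary linear codes achieve the capacity of every homogeneous system with $k=d=n-1$ \cite{Tian26}. This also fails for heterogeneous systems.

\begin{corollary}\label{cor:linear}
There is a heterogeneous DSS with $k=d=n-1$ for which $C^{lin}<\Cex$.
\end{corollary}

The reduction is designed around the following outer bound. With all weights equal to one, it is the inequality of \cite{Tian26}.

\begin{theorem}\label{th:bound}
Let $k=d=n-1$. For all positive integers $w_1,\dots,w_n$ and every integer $c\ge2$,
\[
c(c-1)\big(\alpha([n])-\Cex\big)\ \ge\ \sum_j w_j(2c-1-w_j)\alpha_j-2\sum_{i<j}w_iw_j\min(\beta_i,\beta_j).
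\]
\end{theorem}

Finally, none of these difficulties arises under functional repair.

\begin{theorem}\label{th:fun}
For all $k\le d\le n-1$, the capacity \eqref{eq:fun} can be computed with $O(n^4)$ arithmetic operations and comparisons.
\end{theorem}

\section{A Weighted Outer Bound}\label{sec:bound}

\subsection{Example \& Proof of Theorem~\ref{th:bound}}

\begin{example}
Take $n=7$, $\alpha=(10,10,10,10,10,10,15)$ and $\beta_i=5$ for all $i$. Both \eqref{eq:fun} and the best bound with unit weights give $\Cex\le55$. The weights $(1,1,1,1,1,1,3)$ and $c=5$ give $20(75-\Cex)\ge420$, that is, $\Cex\le54$. Now place a layer of mass one on every set of weight $5$. There are $6$ sets of five small nodes, and $15$ sets made of the large node and two small ones. These layers fill all nodes and put load $5$ on all pairs. Hence $\Cex=75-21=54$.
\end{example}

In this example the optimal layers are the solutions of a subset-sum problem. The reason is that $(s-c)(s-c+1)\geq 0$ for every integer $s$, while the storage and the loads determine the first two moments of the weight $s$ of a layer. The next lemma makes this reasoning available for arbitrary codes. The sets $T$ are replaced by vectors $\nu$ of nonnegative integers.

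\begin{lemma}\label{lem:moment}
Let $H$ be a profile and let $R\ge\rho([n])$. Choose $n'\ge2$ nodes in any order, renumber them $1,\dots,n'$, and give them positive rational weights $w_j$. Then there is a nonnegative measure $x$ of total mass $R$ on the finite set $\{\nu\in\mathbb Z_{\ge0}^{n'}:\nu_1\le1,\ w\cdot\nu\le\sum_jw_j\}$ such that
\begin{itemize}
\item[(a)] $\int\nu_j\,dx=\alpha_j$ for all $j\le n'$;
\item[(b)] $x\{\nu_1=\dots=\nu_j=0\}=R-\rho([j])$ for all $j\le n'$;
\item[(c)] $\int(w\cdot\nu)^2dx\le\sum_jw_j^2\alpha_j+2\sum_{i<j}w_iw_j\beta_i-2w_1w_2\big(\beta_1-I_\rho(1;2)\big)$.
\end{itemize}
\end{lemma}

To deduce Th.~\ref{th:bound}, take a profile with $H(W)=\Cex$ and let $R=\rho([n])=\alpha([n])-\Cex$. List all nodes by increasing $\beta_i$. Expand the inequality $\int(w\cdot\nu-c)(w\cdot\nu-c+1)\,dx\ge0$ using (a) and (c). The last term of (c) can be dropped by \eqref{eq:link}.

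\subsection{Proof of Lemma~\ref{lem:moment}}

By scaling, we may assume that the weights are integers. Since mass can be added at $\nu=0$, it suffices to construct $x$ with $R=\rho([n'])$. Since the support lies in a fixed finite set, we can pass to limits, so it suffices to treat the profile of a single code. All entropies below are divided by its scale. Number the unchosen nodes $n'+1,\dots,n$, and put
\[
\rho_j=\sum_{i\le j}H(W_i)-H(W_{\le j}\mid W_{>j}),
\]
which is nondecreasing in $j$.

\emph{Conditional copies.} For integers $\tau\ge1$ we define variables $Z_1^\tau,\dots,Z_{n'}^\tau$ by recursion on $\tau$. They are independent given $W$, and $Z_j^\tau$ is the output of a channel with input $W_j$. Let
\[
Y_j^\tau=(Z_1^\tau,\dots,Z_j^\tau,W_{>j})\quad\text{for }\tau\ge1,
\]
and let $Y_j^\tau$ be constant for $\tau\le0$. The channel of $Z_j^\tau$ is chosen so that $(W_j,Z_j^\tau)$ has the same law as $(W_j,Y_j^{\tau-w_j})$.

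The channel of $Z_j^\tau$ is a degraded version of the channel of $Z_j^{\tau+1}$. This is trivial for $\tau\le w_j$. For larger $\tau$ it follows by induction, because degrading the components $Z_i^{\tau-w_j+1}$ independently turns $Y_j^{\tau-w_j+1}$ into $Y_j^{\tau-w_j}$. Consequently
\[
h_j(\tau)=H(W_j\mid Y_j^\tau)
\]
is nonincreasing in $\tau$. Moreover, $h_j(\tau)=0$ for $\tau>w([j-1])$, and so $Z_j^\tau$ determines $W_j$ for $\tau>w([j])$. Indeed, by induction on $j$, for $\tau>w([j-1])$ the variable $Y_j^\tau$ determines all contents other than $W_j$, and these repair $W_j$.

For $\tau\ge1$ define
\[
f_j(\tau)=\sum_{i\le j}\big(h_i(\tau-w_i)-h_i(\tau)\big).
\]
We have $h_i(\tau-w_i)=H(W_i\mid Z_i^\tau)$. We also have $h_i(\tau)=H(W_i\mid Z^\tau_{\le j},W_{>i})$ for $i\le j$, because $Z^\tau_{i+1},\dots,Z_j^\tau$ are generated from $W_{>i}$. The chain rule now gives
\begin{align*}
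f_j(\tau)&=\sum_{i\le j}H(W_i\mid Z_i^\tau)-H(W_{\le j}\mid Z^\tau_{\le j},W_{>j})\\
&=\rho_j-\Big[\sum_{i\le j}H(Z_i^\tau)-H(Z^\tau_{\le j}\mid W_{>j})\Big],
\end{align*}
where the second line uses $H(Z^\tau_{\le j}\mid W)=\sum_{i\le j}H(Z_i^\tau\mid W_i)$. The bracket is the divergence between the joint law of $Z_1^\tau,\dots,Z_j^\tau,W_{>j}$ and the product of their $j+1$ marginal laws. Independent degradations cannot increase it. So $f_j$ is nonincreasing, $f_j(1)=\rho_j$, and $f_j(\tau)=0$ for $\tau>w([j])$. For $\tau\le 0$ and $0\le j\le n'$ we set $f_j(\tau)=\rho_{n'}$, which keeps $f_j$ nonincreasing.

\emph{The measure.} Write $\Delta g(\tau)=g(\tau)-g(\tau+1)$. By the definition of $f_j$,
\[
\Delta f_{j-1}(\tau)+\Delta h_j(\tau-w_j)=\Delta f_j(\tau)+\Delta h_j(\tau),
\]
and all four terms are nonnegative. This is flow conservation in an acyclic graph with vertices $(j,\tau)$, $1\le j\le n'+1$, $\tau\ge0$. For $j\le n'$, the arc from $(j,\tau)$ to $(j+1,\tau)$ carries $\Delta f_j(\tau)$, and the \emph{jump} from $(j,\tau)$ to $(j,\tau+w_j)$ carries $\Delta h_j(\tau)$. A flow of value $\rho_{n'}$ enters at $(1,0)$.

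Decompose the flow into paths, and let $\nu_j$ be the number of jumps that a path makes at stage $j$. This gives a measure $x'$ of total mass $\rho_{n'}$. A path leaves stage $j$ at a level $\tau\le w([j])$, so $x'$ has the required support. Also, $\int\nu_j\,dx'=h_j(0)=H(W_j)$ and $x'\{\nu_1=\dots=\nu_j=0\}=\Delta f_j(0)=\rho_{n'}-\rho_j$. A jump from level $\tau$ raises the squared level by $w_j^2+2w_j\tau$. Therefore
\begin{equation}\label{eq:second}
\int(w\cdot\nu)^2dx'=\sum_j\Big(w_j^2H(W_j)+2w_j\sum_{\tau\ge1}h_j(\tau)\Big).
\end{equation}

\emph{The bandwidths.} For $\tau\geq1$, the variable $Y_j^\tau$ and the messages $S_{ij}$, $i<j$, determine $W_j$. Hence
\begin{align*}
h_j(\tau)&=\sum_{i<j}I\big(W_j;S_{ij}\mid Y_j^\tau,S_{i+1,j},\dots,S_{j-1,j}\big)\\
&\le\sum_{i<j}\big[H(S_{ij}\mid Z_i^\tau)-H(S_{ij}\mid Z^\tau_{\le j},W_{>i})\big]
=\sum_{i<j}\big[H(S_{ij}\mid Z_i^\tau)-H(S_{ij}\mid Z_i^{\tau+w_i})\big].
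\end{align*}
The last step holds because $H(S_{ij}\mid Z^\tau_{\le j},W_{>i})=H(S_{ij}\mid Y_i^\tau)$ and $S_{ij}$ is a function of $W_i$. The sum over $\tau$ telescopes, and we obtain $\sum_{\tau\ge1}h_j(\tau)\le\sum_{i<j}w_i\beta_i$. For $j=2$ we use instead that $h_2(\tau)\le H(W_2\mid W_{>2})=I_\rho(1;2)$ for $\tau\ge1$ and $h_2(\tau)=0$ for $\tau>w_1$. This bounds the sum by $w_1I_\rho(1;2)$.

Insert these bounds in \eqref{eq:second}, and add to $x'$ a mass $\alpha_j-H(W_j)$ at the $j$th unit vector for each $j\le n'$. The resulting measure has total mass $\rho([n'])$ and satisfies (a), (b) and (c).

\section{Encoding a Matroid in the Node Parameters}\label{sec:reduction}

We now prove Th.~\ref{th:reduction}. Let the matroid have ground set $E$ and rank function $r$. Its dual has rank function $r^*(A)=|A|-r(E)+r(E\setminus A)$. Put $\kappa=r^*(E)$. Since there are no coloops, every element lies in a basis of the dual, and $\kappa\ge1$.

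To express the matroid, we need certain nodes to be repaired without certain helpers. The model cannot say this, because a helper offers the same bandwidth to everyone. We will close the link from $i$ to $j$ by forcing a layer of mass $\beta_i$ through both nodes, which uses up the link. The forcing is done by auxiliary nodes called \emph{anchors}. Their parameters make the weighted bound tight, and this confines the layers to the solutions of a subset-sum problem. Each remaining node must then choose its layers according to an optimal solution of a linear program whose right-hand side is its own bandwidth. Different bandwidths select different layers.

\subsection{Construction}

\subsubsection{Matroid nodes}
We create \emph{matroid nodes} $1,\dots,m$. Node $j$ has a label $J_j\subseteq E$ of size $a_j$ and a \emph{blocked set} $F_j\subseteq[j-1]$. Write $J(U)=\bigcup_{j\in U}J_j$.
\begin{itemize}
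\item For each dual basis $B$ and each $g\in B$, create an \emph{element node} with label $\{g\}$. Its blocked set consists of the nodes created earlier for the same $B$.
\item Then, for each set $U$ of element nodes with $r^*(J(U))<\kappa$, create a \emph{test node} with blocked set $U$. Its label is a set of $\kappa-r^*(J(U))$ elements that together with $J(U)$ spans the dual.
\end{itemize}
Thus $m\ge2$, $1\le a_j\le\kappa$, and
\begin{equation}\label{eq:label}
r^*(J(F_j)\cup J_j)=r^*(J(F_j))+|J_j|.
\end{equation}

\begin{lemma}\label{lem:rigid}
Let $\sigma$ be a polymatroid on $[m]$ with $\sigma([m])\le\kappa$ and $\sigma(j)=\sigma(j\mid F_j)=a_j$ for all $j$. Then $\sigma(U)=r^*(J(U))$ for every set $U$ of element nodes.
\end{lemma}
\begin{IEEEproof}
If $U$ has a test node $j$, then $\sigma(U)\le\kappa-a_j=r^*(J(U))$. Otherwise $\sigma(U)\le\kappa=r^*(J(U))$. So two element nodes with the same label have joint rank one, and $\sigma(U)$ depends only on $J(U)$. By the chain rule, every dual basis has value $\kappa$. Removing an element lowers the value by at most one, so every independent set $I$ of the dual has value $|I|$. Monotonicity gives $\sigma(U)\ge r^*(J(U))$.
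\end{IEEEproof}

Matroid node $i$ gets the bandwidth $\beta_i=16^i\kappa$. For $i<j$, let $\mu_{ij}=\mu_{ji}$ be $\beta_i$ if $i\in F_j$, and $\beta_i/2$ otherwise. This is the mass that we will force through $i$ and $j$.

\subsubsection{A packing program}
Let $\pi$ range over the pairs $\{i,j\}\subseteq[m]$ and two further symbols $*$ and $0$. For $l\in[m]$ put $v_l=4^{l-m-1}$ and
\[
D_{\{i,j\},l}=\mu_{ij}\mathbf 1[l\in\{i,j\}],\qquad D_{*,l}=a_l,\qquad D_{0,l}=\beta_l-a_l .
\]
The program $\mathcal P(b)$ has the following nonnegative variables, which we call \emph{atoms}. There is an atom $z_l$ for each $l$, and there are two atoms $e_\pi,\bar e_\pi$ for each $\pi\ne0$. For each $(\pi,l)$ there is a set $T_{\pi,l}$ of $D_{\pi,l}/v_l$ atoms $t$, each with a partner atom $\bar t$. Put $T_\pi=\bigcup_lT_{\pi,l}$. The program maximizes the sum of all atoms subject to
\begin{align}
t+\bar t&\le b,& z_l+\bar t&\le b&&(t\in T_{\pi,l}),\label{eq:c1}\\
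e_\pi+\bar e_\pi&\le b,& \bar e_\pi+\textstyle\sum_{t\in T_\pi}t&\le b&&(\pi\ne0),\label{eq:c2}\\
&& e_*+\textstyle\sum_{t\in T_0}t&\le b,\label{eq:c3}
\end{align}
and to an upper bound $\mu(e)$ on each atom $e$. These bounds are $\mu(e_{ij})=\mu_{ij}$, $\mu(e_*)=\kappa$, and $\mu(e)=\beta([m])$ for all other atoms.

\begin{lemma}\label{lem:LP}
Let $i\in[m]$. Every optimal solution $y$ of $\mathcal P(\beta_i)$ has $y(e_*)=a_i$ and $y(e_{ij})=\mu_{ij}$ for all $j\ne i$, and it meets both constraints \eqref{eq:c2} for $\pi=*$ with equality. Some rational optimal solution $y_i$ also has $y_i(e_{jl})=0$ whenever $i\notin\{j,l\}$.
\end{lemma}

The proof is in Appendix~\ref{app:LP}. We denote the optimal value of $\mathcal P(\beta_i)$ by $L_i$.

\subsubsection{Anchors}
Create one \emph{shared anchor} for each constraint in \eqref{eq:c1}--\eqref{eq:c3}, and three \emph{private anchors} for each atom. Together these are the $n_0$ \emph{core anchors}. For an atom $e$, let $A_e$ consist of its private anchors and of the constraints in which it occurs. Let $p_e$ be one of its private anchors.

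\begin{lemma}\label{lem:weights}
One can compute an integer $c\ge3$ and positive integer weights $w_u<c/2$ on the core anchors with the following property. Every $A_e$ has weight $c-1$, and the indicator vectors of the sets $A_e$ are the only nonnegative integer vectors $\nu$ with $w\cdot\nu\in\{c-1,c\}$.
\end{lemma}

We add a set $\Phi$ of $N=n_0c+2$ further anchors of weight one, the \emph{fillers}.

\begin{lemma}\label{lem:complete}
Let rational numbers $\gamma_{uv}$ be given for all pairs of anchors. For every sufficiently large integer $\beta_0$, there are layers with rational masses, on sets of anchors of weight exactly $c$, that put load $\beta_0-\gamma_{uv}$ on every pair $\{u,v\}$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:anchors}.

\subsubsection{The parameters}
We define the remaining parameters from a reference family $x^\circ$ of layers. A layer is \emph{low} if its anchors have total weight $c-1$, and \emph{high} if they have total weight $c$.

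First, for each atom $e$, take low layers of the form $A_e\cup U$ with $U\subseteq[m]$. Their total mass is $\mu(e)$, and each matroid node $i$ lies in a mass $y_i(e)$ of them. For $e=e_{ij}$ this is a single layer with $U=\{i,j\}$. For $e=e_*$ choose such layers in any way, which is possible because $a_i\le\kappa$. For the other atoms use only $|U|\le1$, which is possible because $\sum_iy_i(e)\le\beta([m])$.

A pair formed by a matroid node $i$ and a core anchor $u$ now has load at most $\beta_i$. Raise it to $\beta_i$ with high layers made of $i$, $u$ and $c-w_u$ fillers, spread uniformly over all choices of fillers. All pairs of $i$ and a filler then have the same load, which is at most $n_0c\beta_i/N<\beta_i$. Raise it to $\beta_i$ with high layers made of $i$ and $c$ fillers, again spread uniformly.

Finally, use Lemma~\ref{lem:complete} to bring the loads of all pairs of anchors to a common value $\beta_0\ge2\beta_m$. A suitable $\beta_0$ and the masses are found by solving a linear program for successive integers.

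Every anchor gets the bandwidth $\beta_0$. Every node $j$ gets as storage capacity $\alpha_j$ the mass of the layers that contain it. Let $R$ be the total mass of $x^\circ$, let $\bar R=\sum_e\mu(e)$ be the mass of its low layers, and set
\[
M=\alpha([n])-R .
\]
All these numbers are positive and rational. We work with them as they are, and multiply by a common denominator at the end. The family $x^\circ$ need not be a valid code, because its layers on $A_{e_*}$ may overload the blocked links.

\subsection{Achievability}

Suppose that the matroid is almost entropic. The following lemma is proved in Appendix~\ref{app:types}.

\begin{lemma}\label{lem:types}
For every $\eta>0$ there are a nontrivial finite cyclic group $G$ and a set $\mathcal X\subseteq G^E$ with $|\mathcal X|\ge|G|^{r(E)-\eta}$, on which the coordinates in $A$ determine coordinate $g$ whenever $r(A\cup g)=r(A)$.
\end{lemma}

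We use all layers of $x^\circ$ over the alphabet $G$, except the low layers belonging to $e_*$. These are replaced by one component whose participants are the matroid nodes and the anchors in $A_{e_*}$. Give each of these anchors a dual basis as its label and an empty blocked set, so that \eqref{eq:label} holds for all participants. Participant $j$ stores a vector in $G^E$ supported on $J_j$. A tuple of such vectors is a codeword if its sum lies in $\mathcal X$.

The labels cover $E$, so there are $|\mathcal X|\,|G|^{\sum_j|J_j|-|E|}$ codewords. The component therefore holds at least $\sum_j|J_j|-\kappa-\eta$ symbols. It uses the same storage as the layers it replaces, and those held $\sum_j|J_j|-\kappa$ symbols.

To repair $j$, all other participants outside $F_j$ send their vectors. This reveals the sum on $E\setminus(J(F_j)\cup J_j)$. By \eqref{eq:label}, the set $J_j$ is disjoint from $J(F_j)$, and
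\[
r\big(E\setminus(J(F_j)\cup J_j)\big)=r\big(E\setminus J(F_j)\big).
\]
So the sum is also determined on $J_j$, and subtracting the received vectors recovers the vector of $j$.

It remains to check the bandwidths. Links into anchors carry their loads in $x^\circ$. A link from an anchor to matroid node $i$ carries at most $\beta_i+\kappa\le\beta_0$. For matroid nodes $i<j$, the link from $i$ to $j$ carries $\beta_i$ if $i\in F_j$, and $\beta_i/2+a_i\le\beta_i$ otherwise. The link from $j$ to $i$ carries at most $\beta_i+a_j\le\beta_j$. Taking enough parallel copies to make all masses integral, we obtain a code of rate at least $M-\eta$. Hence $\Cex\ge M$.

\subsection{Converse}

Fix a profile with $H(W)\ge M$, so that $\rho([n])\le R$. We will show that $H(W)=M$ and that the matroid is almost entropic.

We say that $v$ is \emph{tight toward} $u$ if $I_\rho(v;u)=\beta_v$, and that $u$ is \emph{saturated} if all other nodes are tight toward it. As in the analysis of codes that meet the cut-set bound \cite{SRKR}, tightness makes repair messages independent.

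\begin{lemma}\label{lem:tight}
Fix a node $u$, and write $S_U=(S_{vu})_{v\in U}$. All sets below are disjoint and avoid $u$.
\begin{itemize}
\item[(i)] If all nodes of $B$ are tight toward $u$, then $I_\rho(i;u\mid B)\le\beta_i$ for every node $i\notin B\cup u$.
\item[(ii)] If $u$ is saturated, then $I_\rho(U;u\mid B)=\beta(U)-H(S_U\mid S_{-(U\cup B\cup u)},W_u)$, and this is a polymatroid as a function of $U$. Moreover, $I_\rho(A;A'\mid B\cup u)\le I_\rho(A;A'\mid B)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
If all nodes of $B$ are tight toward $u$, then
\[
H(S_B\mid W_{-(B\cup u)})\ge\sum_{v\in B}H(S_v\mid W_{-\{u,v\}})\ge\sum_{v\in B}H(W_u\mid W_{-\{u,v\}})=\beta(B)\ge H(S_B).
\]
So $S_B$ has entropy $\beta(B)$ and is independent of $W_{-(B\cup u)}$. With $V=-(B\cup\{i,u\})$, this gives $I_\rho(i;u\mid B)=I(W_u;W_i\mid W_V)\le I(S_B,S_i;W_i\mid W_V)\le\beta_i$, which is (i).

For (ii), let $V=-(U\cup u)$. Since $S_U$ is independent of $W_V$,
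\[
I_\rho(U;u)=H(W_u\mid W_V)=H(W_u\mid S_V)=I(W_u;S_U\mid S_V)=\beta(U)+H(S_V,W_u)-H(S_{-u},W_u).
\]
The right-hand side is submodular in $U$, and the left-hand side is monotone. The formula in (ii) follows from $I_\rho(U;u\mid B)=I_\rho(U\cup B;u)-I_\rho(B;u)$. The last claim follows from submodularity and the identity
\begin{equation}\label{eq:triple}
I_\rho(A;A'\mid B)-I_\rho(A;A'\mid B\cup u)=I_\rho(A;u\mid B)+I_\rho(A';u\mid B)-I_\rho(A\cup A';u\mid B).
\end{equation}
\end{IEEEproof}

\emph{Step 1: the anchors are tight toward each other.}
We will apply Lemma~\ref{lem:moment} to a list of all anchors, possibly preceded by one matroid node. View $x^\circ$ as a measure on indicator vectors restricted to the list. In $x^\circ$, the load of any two listed nodes equals the bandwidth of the earlier one. Hence, for any weights, $x$ and $x^\circ$ have the same mass and the same first moments, and the two sums in (c) add up to the second moment of $x^\circ$.

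Let $s(\nu)=\sum_uw_u\nu_u$, summed over the anchors, and let $q(s)=(s-c)(s-c+1)$. Then $q(s)\ge0$, and $q(s)=0$ on the support of $x^\circ$. List only the anchors, with the weights $w$, starting with any two anchors $v,u$. We get
\[
0\le\int q(s)\,dx\le-2w_vw_u\big(\beta_0-I_\rho(v;u)\big).
\]
Together with \eqref{eq:link}, this shows that $v$ is tight toward $u$.

\emph{Step 2: perturbing the weights.}
Consider one of two situations.
\begin{itemize}
\item[(A)] The list consists of the anchors, $\ell(\nu)$ is any linear form with integer coefficients, and $\Gamma=0$.
\item[(B)] A matroid node $i$ precedes the anchors, the first anchor is a filler $\varphi$, $\ell(\nu)=\nu_i$, and $\Gamma=\beta_i-I_\rho(i;\varphi)\geq0$.
\end{itemize}
Let $\low=\{s=c-1\}$. We claim that there is a measure $x$ of mass $R$ that satisfies (a) and (b), is supported on $\{s\in\{c-1,c\}\}$, and has
\begin{equation}\label{eq:perturb}
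x(\low)=\bar R,\qquad\int_{\low}\ell\,dx\ge\int_{\low}\ell\,dx^\circ+\Gamma .
\end{equation}

For small rational $\varepsilon>0$, the coefficients of $s+\varepsilon\ell$ are positive. Using them as weights in Lemma~\ref{lem:moment} gives a measure $x^\varepsilon$ with
\[
\int q(s+\varepsilon\ell)\,dx^\varepsilon\le\int q(s+\varepsilon\ell)\,dx^\circ-2\varepsilon\Gamma .
\]
The supports lie in one finite set, because $\nu_1\le1$ and the weights of the anchors stay away from zero. Let $x$ be a subsequential limit as $\varepsilon\to0$. Then $\int q(s)\,dx\le0$, so $x$ has the stated support, and $x(\low)=\int(c-s)\,dx=\int(c-s)\,dx^\circ=\bar R$.

Next use $q(s+\varepsilon\ell)=q(s)+\varepsilon\ell\,(2s-2c+1)+\varepsilon^2\ell^2$. Drop the nonnegative term $\int q(s)\,dx^\varepsilon$, divide by $\varepsilon$, and pass to the limit. On the supports of $x$ and $x^\circ$ we have $2s-2c+1=1-2\cdot\mathbf 1_{\low}$, so
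\[
\int\ell\,dx-2\int_{\low}\ell\,dx\le\int\ell\,dx^\circ-2\int_{\low}\ell\,dx^\circ-2\Gamma .
\]
The first terms on the two sides are equal by (a). This proves \eqref{eq:perturb}.

By Lemma~\ref{lem:weights}, every vector in the support of $x$ that contains no filler is the indicator of some $A_e$, and in particular it is low.

\emph{Step 3: the low layers are forced.}
Let $A$ be a set of core anchors, and let $\mathcal E$ be the set of atoms $e$ with $A_e\cap A=\emptyset$. List $\Phi$, then $A$, then the other anchors. Apply case (A), once for each sign, to
\[
\ell=\pm\sum_{e\in\mathcal E}\nu_{p_e}-c\sum_{\varphi\in\Phi}\nu_\varphi .
\]
On low vectors with a filler we have $\ell\le0$. On the remaining low vectors, $\ell=\pm1$ if $\nu$ vanishes on $A$, and $\ell=0$ otherwise. Thus (b) and \eqref{eq:perturb} give $\pm\big(R-\rho(\Phi\cup A)\big)\ge\pm\mu(\mathcal E)$, and so $\rho(\Phi\cup A)=R-\mu(\mathcal E)$.

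Taking all core anchors shows that $\rho([n])=R$, that is, $H(W)=M$. Taking $A=\emptyset$ shows that $\rho(\Phi)=R-\bar R$. Write $\bar\rho=\rho(\,\cdot\mid\Phi)$ and $\bar I=I_{\bar\rho}$. Then $\bar\rho\le\bar R$ everywhere, and for every set $A$ of core anchors,
\begin{equation}\label{eq:cover}
\bar\rho(A)=\sum_{e:\,A_e\cap A\ne\emptyset}\mu(e).
\end{equation}
For a shared anchor $v$, let $Q_v=\{p_e:v\in A_e\}$. By \eqref{eq:cover}, $\bar\rho(v)=\bar\rho(Q_v)=\bar\rho(Q_v\cup v)$. So $v$ and $Q_v$ are interchangeable in any argument of $\bar\rho$.

\emph{Step 4: each matroid node solves the packing program.}
Fix a matroid node $i$ and any order of the atoms, and define
\begin{equation}\label{eq:y}
y(e)=\bar I\big(i;p_e\mid\{p_{e'}:e'\text{ precedes }e\}\big).
\end{equation}
By \eqref{eq:cover}, $\bar\rho$ is additive on the anchors $p_e$, with $\bar\rho(p_e)=\mu(e)$, and together they have the full rank $\bar R$. Hence $0\le y(e)\le\mu(e)$ and $\sum_ey(e)=\bar\rho(i)$. Additivity also shows that $\bar I(i;p_e\mid P)=\mu(e)-\bar\rho(p_e\mid P\cup i)$ for any set $P$ of other anchors $p_{e'}$, and this increases with $P$.

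Let $v$ be a shared anchor, and let $Q'$ be the set of all $p_e$ outside $Q_v$. Adding $Q'$ to the conditions in \eqref{eq:y} gives
\[
\sum_{e:\,v\in A_e}y(e)\le\bar I(i;Q_v\mid Q')=\bar I(i;v\mid Q')\le\beta_i .
\]
The last inequality is Lemma~\ref{lem:tight}(i) with $B=\Phi\cup Q'$, which applies by Step~1. So $y$ is feasible for $\mathcal P(\beta_i)$, and $\bar\rho(i)\le L_i$.

For the reverse inequality, apply case (B). List $i$, then $\Phi$ starting with an arbitrary filler $\varphi$, and then the core anchors. By (b), the vectors that contain neither $i$ nor a filler have mass $R-\rho(\Phi\cup i)=\bar R-\bar\rho(i)$, and they are all low. Since $\nu_i\le1$ and $x(\low)=\bar R$, we get
\[
\bar\rho(i)\ge\int_{\low}\nu_i\,dx\ge\sum_ey_i(e)+\Gamma=L_i+\Gamma .
\]
Therefore $\bar\rho(i)=L_i$ and $\Gamma=0$. We conclude that \eqref{eq:y} is an optimal solution of $\mathcal P(\beta_i)$ for every order of the atoms. We also conclude, using Step~1, that every filler is saturated.

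\emph{Step 5: isolating the atom $e_*$.}
Let $u$ and $u'$ be the shared anchors of the left and the right constraint in \eqref{eq:c2} for $\pi=*$. Then $Q_u\setminus Q_{u'}=\{p_{e_*}\}$.

Let $v\in\{u,u'\}$, and put the atoms of the constraint $v$ first in \eqref{eq:y}. By Lemma~\ref{lem:LP} this constraint holds with equality, so $\bar I(i;v)=\bar I(i;Q_v)=\beta_i$. The fillers are saturated, so repeated use of Lemma~\ref{lem:tight}(ii) gives $I_\rho(i;v)\ge I_\rho(i;v\mid\Phi)=\beta_i$. Hence $u$ and $u'$ are saturated too.

Put $B=\Phi\cup u'$. By Lemma~\ref{lem:tight}(ii),
\[
\sigma(U)=I_\rho(U;u\mid B),\qquad U\subseteq[m],
\]
is a polymatroid. We check the hypotheses of Lemma~\ref{lem:rigid}. First, $\sigma([m])\le\bar\rho(u\mid u')=\mu(e_*)=\kappa$. Second, $\sigma(j)=\bar I(j;p_{e_*}\mid Q_{u'})$ is the value $y(e_*)$ for a suitable order, so it equals $a_j$.

Third, let $P=\{p_{e_{ij}}:i\in F_j\}$. Putting $e_{ij}$ first in \eqref{eq:y} and using Lemma~\ref{lem:LP} shows that $\bar\rho(p_{e_{ij}}\mid i)=\bar\rho(p_{e_{ij}}\mid j)=0$. So $\bar\rho(P\mid j)=\bar\rho(P\mid F_j)=0$. Submodularity and \eqref{eq:cover} then give
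\[
I_\rho(j;F_j\mid B\cup u)\ge\rho(P\mid B\cup u)=\sum_{i\in F_j}\mu_{ij}=\beta(F_j).
\]
On the other hand, all nodes of $B$ are saturated, so Lemma~\ref{lem:tight}(ii) and \eqref{eq:link} give
\[
I_\rho(j;F_j\mid B)\le I_\rho(j;F_j)\le\beta(F_j).
\]
These two inequalities say that the forced layers exhaust the blocked links. By \eqref{eq:triple} they imply $\sigma(j)+\sigma(F_j)-\sigma(F_j\cup j)\le0$, so $\sigma(j\mid F_j)=a_j$. Lemma~\ref{lem:rigid} now applies.

\emph{Step 6: reading off the matroid.}
Choose one element node for each $g\in E$, and identify these nodes with $E$. Then $\sigma=r^*$ on the subsets of $E$. Let $S_U$ denote the messages from $U$ to the anchor $u$ of Step~5, and let $Z=(S_{-(E\cup B\cup u)},W_u)$. Lemma~\ref{lem:tight}(ii) gives $H(S_U\mid S_{E\setminus U},Z)=\beta(U)-r^*(U)$ for $U\subseteq E$. Subtracting the case $U=E\setminus A$ from the case $U=E$, we obtain
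\begin{equation}\label{eq:final}
H(S_A\mid Z)=r(A)+\sum_{g\in A}(\beta_g-1),\qquad A\subseteq E.
\end{equation}
The left-hand side is almost entropic. Since the matroid has no coloops, the tight part of the right-hand side is $r$. By (F2), $r$ is almost entropic. This completes the proof of Th.~\ref{th:reduction}.

\subsection{Proofs of Theorem~\ref{th:main} and Corollary~\ref{cor:linear}}

A coloop can be represented by an independent bit, so deleting the coloops does not affect whether a matroid is almost entropic. The empty matroid is almost entropic. By Th.~\ref{th:reduction}, an algorithm for deciding whether $\Cex\ge M$ would therefore contradict (F1). This proves Th.~\ref{th:main}.

For Cor.~\ref{cor:linear}, apply Th.~\ref{th:reduction} to the direct sum of the Fano and the non-Fano matroid. Each summand is representable over some finite field, so the sum is almost entropic by (F2), and $\Cex=M$.

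Suppose that $C^{lin}=M$. Then the profile in the converse can be taken to be a limit of linear codes whose fields all have even characteristic, or all have odd characteristic. The function \eqref{eq:final} is then a limit of scaled functions $A\mapsto\dim\sum_{g\in A}V_g$, for subspaces $V_g$ over these fields. Replacing each $V_g$ by $V_g\cap\sum_{g'\ne g}V_{g'}$ produces the tight part, so $r$ is such a limit as well.

However, by \cite[Sec.~6]{BKL}, there is a homogeneous linear inequality that holds for subspace dimensions in odd characteristic and fails for the Fano rank function. There is another that holds in even characteristic and fails for the non-Fano rank function. This is a contradiction in both cases.

\section{Conclusion}\label{sec:conclusion}

We have shown that, once storage and helper bandwidth may vary from node to node, functional and exact repair lead to problems of entirely different difficulty. The functional-repair capacity is computable in polynomial time. Comparing the exact-repair capacity with a given integer is undecidable even for $k=d=n-1$, and linear codes do not always approach it.

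The systems in our reduction are very large, and the theorem concerns exact comparison. It does not rule out algorithms that approximate $\Cex$, or an explicit answer for each fixed $n$. The reduction also uses many different bandwidths. It remains open whether the problem is decidable when only the storage capacities differ. We also do not know whether the secrecy capacity of \cite{EEHP} is decidable under functional repair.

\appendix

\subsection{Proof of Theorem~\ref{th:fun}}

Sort the nodes so that $\beta_1\le\dots\le\beta_n$, and put $h=n-1-d$. We resolve each two-term minimum in \eqref{eq:fun} by labeling $f_i$ as a storage node or a bandwidth node. A storage node costs $\alpha_{f_i}$. A bandwidth node costs the sum of the bandwidths of the nodes outside $\{f_1,\dots,f_i\}$, omitting the $h$ largest.

This cost does not increase if one of those nodes is removed, or is replaced by a node of smaller bandwidth. By exchanging neighbors in the sequence, we may therefore assume that the storage nodes come first, and that the bandwidth nodes follow in decreasing order of index.

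A solution is thus a partition of $[n]$ into a set $A$ of storage nodes, a set $B$ of bandwidth nodes, and a set $O$ of $n-k$ other nodes. Each $j\in B$ pays for the nodes of $O\cup\{i\in B:i<j\}$, except the $h$ with the largest indices. Let $o_i$ and $b_i$ be the numbers of elements of $O$ and $B$ that exceed $i$. If $i\in O$ and $o_i\ge h$, then every $j\in B$ pays for $i$. For any other $i\in O\cup B$, node $j$ pays for $i$ exactly when $j>i$ and at least $(h-o_i)^+$ elements of $B$ lie strictly between them. So node $i$ contributes
\[
\begin{cases}
\alpha_i&\text{if }i\in A,\\
|B|\,\beta_i&\text{if }i\in O\text{ and }o_i\ge h,\\
\big(b_i-(h-o_i)^+\big)^+\beta_i&\text{otherwise.}
\end{cases}
\]
For each value $0\le|B|\le k$, scan $i=n,\dots,1$ with the state $(o_i,b_i)$, starting from $(0,0)$ and ending at $(n-k,|B|)$. This is a shortest path problem in an acyclic graph with $O(n^3)$ arcs. The total cost is $O(n^4)$ operations.

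\subsection{Proof of Lemma~\ref{lem:LP}}\label{app:LP}

Consider a feasible solution for $b=\beta_i$, and denote the value of each atom by its name. Let $K$ be the number of left-hand constraints in \eqref{eq:c1} and \eqref{eq:c2}. Let $\delta_t$ and $\delta_\pi$ be their slacks, and let $\delta$ be the sum of all these slacks. The objective equals $Kb-\delta+\sum_lz_l$.

For $t\in T_{\pi,l}$, \eqref{eq:c1} gives $z_l\le t+\delta_t$. With $\xi_l=z_l/v_l$, this and \eqref{eq:c2} yield
\begin{equation}\label{eq:res}
\sum_lD_{\pi,l}\,\xi_l\le\sum_{t\in T_\pi}(t+\delta_t)\ \text{ for all }\pi,\qquad\sum_{t\in T_\pi}t\le e_\pi+\delta_\pi\ \text{ for }\pi\ne0 .
\end{equation}
For $\pi=\{i,l\}$ we get $\xi_i+\xi_l\le1+\delta$, because $e_{il}\le\mu_{il}$ and $\mu_{il}\ge1$. Adding the cases $\pi=*$ and $\pi=0$ and using \eqref{eq:c3}, we get $\sum_l\beta_l\xi_l\le\beta_i+\delta$.

Put $\theta=1+\delta-\xi_i$. Then $0\le\xi_l\le\theta$ for $l\ne i$, and $\sum_{l>i}\beta_l\xi_l\le\beta_i\theta$. We also have $\sum_{l<i}v_l\le v_i/3$, and $v_l/\beta_l\le v_i/(4\beta_i)$ for $l>i$. Hence $\sum_lz_l\le v_i(1+\delta-\theta+\theta/3+\theta/4)$, and the objective is at most
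\[
K\beta_i+v_i-(1-v_i)\delta-\tfrac5{12}v_i\theta .
\]

The value $K\beta_i+v_i$ is attained by the following solution $y_i$. Set $z_i$ and all $t\in\bigcup_\pi T_{\pi,i}$ to $v_i$, and set all other $z_l$ and $t$ to zero. Set $e_\pi=D_{\pi,i}$, $\bar e_\pi=b-e_\pi$ and $\bar t=b-t$. This solution is feasible, and it has $e_{jl}=0$ for $i\notin\{j,l\}$.

Since $0<v_i<1$, every optimal solution has $\delta=\theta=0$. So $\xi_i=1$ and all other $\xi_l$ vanish. Then \eqref{eq:res} gives $e_{ij}\ge\mu_{ij}$, which must be an equality. It also gives $a_i\le\sum_{t\in T_*}t\le e_*$ and $\sum_{t\in T_0}t\ge\beta_i-a_i$. By \eqref{eq:c3}, $e_*\le a_i$. Thus $e_*=\sum_{t\in T_*}t=a_i$ and $\bar e_*=b-a_i$, so both constraints \eqref{eq:c2} for $\pi=*$ hold with equality.

\subsection{Proofs of Lemmas~\ref{lem:weights} and~\ref{lem:complete}}\label{app:anchors}

\emph{Lemma~\ref{lem:weights}.} Let $\mathcal L$ be the affine space of real vectors $\omega$ on the core anchors with $\omega(A_e)=1$ for all $e$. It has a point with all entries in $(0,1/2)$: give the shared anchors a small value, and divide the remainder of each $A_e$ equally among its three private anchors. Take a relative neighborhood of this point in which all entries are below $1/2$ and bounded away from zero. Only finitely many nonnegative integer vectors $\nu$ satisfy $\omega\cdot\nu=1$ for some $\omega$ in this neighborhood.

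Suppose that $\omega\cdot\nu=1$ on all of $\mathcal L$. Then $\nu$ is an affine combination of the indicators of the sets $A_e$. The coefficient of $A_e$ is $\nu_{p_e}$, a nonnegative integer, so $\nu$ is one of these indicators. Every other $\nu$ therefore excludes at most a proper affine subspace of $\mathcal L$.

Some rational $\omega$ in the neighborhood avoids these finitely many subspaces. Let $D$ be twice a common denominator of its entries, and set $w=D\omega$ and $c=D+1$. The value $w\cdot\nu=c$ is impossible, because all weights are even and $c$ is odd. The required property can be checked in finite time for any given $(w,c)$, so a suitable pair can be found by enumeration.

\emph{Lemma~\ref{lem:complete}.} Consider the sets of weight $c$ that consist of a set $T_0$ of at most two core anchors and $k(T_0)=c-w(T_0)\ge1$ fillers. Associate with each such set the indicator vector of its pairs. We show that these vectors span the whole space indexed by pairs of anchors, and that the all-ones vector is a combination of all of them with positive coefficients. The all-ones vector is then interior to the rational cone that they generate, and the lemma follows.

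For the first claim, suppose that a vector $(g_{uv})$ is orthogonal to all of them. We use the fact that a function on $N'$ points vanishes if it sums to zero on all subsets of a fixed size between $1$ and $N'-1$. Compare two sets of $c$ fillers that differ by exchanging $\varphi$ and $\varphi'$. The fact gives $g_{\varphi\psi}=g_{\varphi'\psi}$ for every other filler $\psi$. So $g$ is constant on pairs of fillers, and the constant is zero. The sets with $T_0=\{u\}$ then give $g_{u\varphi}=0$, and those with $T_0=\{u,v\}$ give $g_{uv}=0$.

For the second claim, we give each $T_0$ a mass $x(T_0)$, spread uniformly over the choices of fillers. Let $x(T_0)=1$ when $|T_0|=2$, so that pairs of core anchors have load one. Choose $x(\{u\})$ so that $\sum_{T_0\ni u}x(T_0)k(T_0)=N$. This mass is positive because $N>n_0c$, and every pair of $u$ and a filler now has load one. A pair of fillers has load
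\[
\frac{1}{N(N-1)}\sum_{T_0}x(T_0)\,k(T_0)\big(k(T_0)-1\big).
\]
The nonempty sets $T_0$ contribute at most $n_0c/(N-1)<1$ to it. So a positive mass $x(\emptyset)$ brings this load to one.

\subsection{Proof of Lemma~\ref{lem:types}}\label{app:types}

We use type classes, as in \cite{CY}. Given $\varepsilon>0$, choose random variables $(X_g)_{g\in E}$ with rational probabilities and $|H(X_A)-r(A)|<\varepsilon$ for all $A$. For a large multiple $L$ of the common denominator, let $\mathcal T$ be the set of sequences of length $L$ with exactly this joint type.

The projection $\mathcal T_A$ of $\mathcal T$ on the coordinates in $A$ has size $2^{L(H(X_A)+o(1))}$. Permutations of the $L$ positions act transitively on $\mathcal T_A$, so all fibers of the map $\mathcal T_{A\cup g}\to\mathcal T_A$ have the same size. If $r(A\cup g)=r(A)$, this size is at most $2^{3\varepsilon L}$.

Go through the at most $|E|2^{|E|}$ such pairs $(A,g)$ in turn. For each value of the coordinates in $A$, keep only the remaining sequences with the most frequent value of coordinate $g$. Each pass loses a factor of at most $2^{3\varepsilon L}$. The final set $\mathcal X$ has all the required dependencies, and its size is at least $2^{L(r(E)-O(\varepsilon))}$, where the implied constant depends only on $|E|$.

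Each coordinate takes at most $2^{L(1+2\varepsilon)}$ values, so its values can be relabeled as elements of a cyclic group $G$ of order $\lceil2^{L(1+2\varepsilon)}\rceil$. Taking $\varepsilon$ small and $L$ large proves the lemma.

\end{document}
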